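# LOT SIZING WITH INVENTORY BOUNDS: UNIVERSALITY AND THE LIMITS OF SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull of the single-item lot-sizing problem with inventory bounds and unbounded order quantities. We show that every rational polytope with $m$ vertices in $\mathbb R^k$ is affinely isomorphic to a section of this convex hull, for an instance with $O(km)$ periods and constant inventory capacity. Consequently, feasibility of a linear program with an integer $k\times m$ matrix reduces to one separation problem in $O(km)$ arithmetic operations. Membership in the convex hull is P-complete, even for unit demands, constant capacity, and points that satisfy all inequalities of Atamtürk and Küçükyavuz (2005). For unit demands and constant integer capacity we also give a threshold. Inventory coefficients of facets are at most four in absolute value if the capacity is at most two, but can be exponential in the horizon for every fixed larger capacity.

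**Key words:** Lot sizing, facets, separation, universality, P-completeness.

## 1. INTRODUCTION

In lot sizing with bounded inventory, orders for one item must meet known demands over $n$ periods without exceeding a storage capacity. Each order incurs a fixed charge and may be of any size. The problem is solved by dynamic programming in $O(n^2)$ time. In this paper we show that its convex hull is nevertheless as complicated as a general linear program.

**Motivation.** Atamtürk and Küçükyavuz (2005) give facet-defining inequalities for this problem, with inventory coefficients in $\{0,\pm1\}$. They separate them in $O(n^2\log n)$ time, or $O(n^4)$ time when inventory also has fixed costs. In their experiments the inequalities close nearly all of the integrality gap, and under Wagner-Whitin costs they give an exact linear program. One may therefore hope to reach the convex hull with further classes that have small coefficients and similar separation routines.

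We give two obstacles. First, any separation routine for a complete description decides general linear systems, with only linear overhead in the size of their dense matrix. Second, facets can have exponentially large inventory coefficients, even with unit demands and capacity three. The first result is a reduction, and the second is an unconditional lower bound.

**Relevant literature.** Barany et al. (1984) describe the convex hull when inventory is unbounded. Love (1973) solves the bounded problem in polynomial time, and Atamtürk and Küçükyavuz (2008) give an $O(n^2)$ algorithm that allows inventory fixed costs. Pochet and Wolsey (1994) treat inventory bounds under Wagner-Whitin costs. Di Summa and Wolsey (2010) describe the convex hull of a discrete lot-sizing set with a bounded initial stock.

Wolsey (2006) shows that inventory bounds are equivalent to ordered production time windows, a viewpoint we use throughout. Wolsey (2017) gives a tight extended formulation of size $O(n^2)$, so separation reduces to linear programming. We prove a reduction in the opposite direction, which to our knowledge is the first for this model.

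Reductions from general linear programs are known for two-commodity flows (Itai, 1978, Ding et al., 2022), three-way transportation polytopes (De Loera and Onn, 2006), and the local marginal polytope (Průša and Werner, 2015). Our result is in their spirit. Here, however, optimization is easy, and the linear program is encoded in the demands and in the point to be separated.

**Outline.** Section 2 states the model and the known inequalities. In Section 3 we embed an assignment polytope in the lot-sizing polytope. In Section 4 we use it to obtain arbitrary polytopes as sections. Section 5 gives the consequences for separation, and Section 6 treats facet coefficients. Section 7 contains concluding remarks.

## 2. LOT-SIZING PROBLEM WITH BOUNDED INVENTORY

Let $d_t\ge0$ be the demand, $y_t$ the order quantity, $x_t$ the order fixed-charge variable, and $i_t$ the inventory at the end of period $t$. All our instances have a constant capacity $u>0$, with $u\ge d_t$ for all $t$. For indices, $[j,j']$ denotes an interval of integers. Let $\mathcal P$ be the convex hull of the solutions of

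$$
\begin{aligned}
&i_{t-1}+y_t-i_t=d_t,\quad 0\le y_t\le(d_t+u)x_t,\quad x_t\in\{0,1\}, && t\in[1,n],\\
&0\le i_t\le u, && t\in[0,n].
\end{aligned}
$$

Eliminating $y$ gives a full-dimensional polytope in the variables $(i,x)$.

**Notation.** Let $D_t=d_1+\dots+d_t$, $U_t=D_t+u$ and $Y_t=D_t+i_t$, where $D_0=0$. The *lot* of period $t$ is the real interval $J_t=[Y_{t-1},Y_t]$. It has length $y_t$ and lies in the *window* $W_t=[D_{t-1},U_t]$. The lots cover $[Y_0,Y_n]$ and have disjoint interiors. Period $t$ is *open* if $x_t=1$.

**Lemma 1.** *Let $t_1<\dots<t_r$ and $\zeta_0\le\dots\le\zeta_r$, with $\zeta_0\le u$, $\zeta_r\ge D_n$ and $[\zeta_{j-1},\zeta_j]\subseteq W_{t_j}$ for all $j$. Then there is a feasible solution with $i_0=\zeta_0$ whose open periods are $t_1,\dots,t_r$, with these intervals as lots.*

*Proof.* Let $Y_t=\zeta_j$ for $t_j\le t<t_{j+1}$, where $t_0=0$ and $t_{r+1}=n+1$. Then $D_t\le D_{t_{j+1}-1}\le Y_t\le U_{t_j}\le U_t$. □

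For $1\le j\le j'\le n$ and $V\subseteq[j,j']$, inequalities (1), (3) and (5) of Atamtürk and Küçükyavuz (2005) read

$$\sum_{t\in V}y_t\le\sum_{t\in V}(D_{j'}-D_{t-1})x_t+i_{j'},\tag{1}$$

$$i_{j-1}+\sum_{t\in V}y_t\le u+\sum_{t\in V}\min\{U_t-U_{j-1},\,D_{j'}-U_{j-1},\,D_{j'}-D_{t-1}\}x_t+i_{j'},\tag{2}$$

$$i_{j-1}+\sum_{t\in V}y_t\le u+\sum_{t\in V}(U_t-U_{j-1})x_t,\tag{3}$$

where (2) requires $U_{j-1}\le D_{j'}$. Class (1) is due to Barany et al. (1984). Let $\mathcal R\supseteq\mathcal P$ be the linear programming relaxation strengthened by all of (1)–(3).

*Remark 1.* The model with inventory fixed costs has additional binary variables $z_t$ with $i_t\le uz_t$. The polytope $\mathcal P$ is the face $z=\mathbf 1$ of its convex hull. At $z=\mathbf 1$, the inequalities of Atamtürk and Küçükyavuz for that model reduce to (1)–(3) or follow from flow balance and nonnegativity. Our hardness results therefore hold for both of their models.

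## 3. ASSIGNMENT POLYTOPES AS SECTIONS

Consider *gaps* $g\in[1,N]$ with rational lengths $\ell_g>0$, and *suppliers* $s\in[1,S]$. Each supplier has a *range* $R_s=[g_s,g_s+K-1]\subseteq[1,N]$, where $K\ge2$ is the same for all suppliers.

**Definition 1.** An *assignment* is a vector $\lambda\ge0$, indexed by the pairs $(g,s)$ with $g\in R_s$, such that $\sum_s\lambda_{gs}=1$ for every gap $g$. Its *load* $(\xi,\eta)$ is given by

$$\xi_s=\sum_g\lambda_{gs},\qquad \eta_s=\sum_g\ell_g\lambda_{gs}.$$

We construct a lot-sizing instance in which membership in $\mathcal P$ decides whether a vector is a load.

### 3.1. The instance

Let $e_c=0$ for $c\in[1,K]$ and $e_{c+K}=e_c+\ell_c$ for $c\in[1,N]$. Put

$$\Lambda=\max_c e_c,\qquad B=\Lambda+2S+2,\qquad u=KB-1.$$

Introduce *carriers* $c\in[1,N+K]$. Give carrier $c$ the *start* $\theta_c=(c-1)B+e_c$, and give supplier $s$ the start $(g_s+K-1)B-2s$. Any two starts differ by at least 2. The smallest is $\theta_1=0$ and the largest is $\theta_{N+K}$.

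Create one period with demand 1 for each carrier and each supplier, in order of their starts. Between consecutive starts $\theta<\theta'$, insert an *idle* period with demand $\theta'-\theta-1$, which is at most $2B-1\le u$. The period with start $\theta$ then has window $[\theta,\theta+KB]$, and $n<2(N+K+S)$.

If all lengths are integers, we may split the idle periods into idle periods of demand 1. This gives unit demands and $n\le(N+K)B$. The proofs below apply to both versions.

Identify gap $g$ with the interval between the windows of carriers $g$ and $g+K$. This is $(g+K-1)B+[e_g,e_{g+K}]$, and it has length $\ell_g$. The choice of $B$ gives two properties.

**(W1)** The gaps are disjoint. The window of supplier $s$ contains the gaps in $R_s$ and meets no other gap.

**(W2)** If $c<c'<c+K$, the windows of carriers $c$ and $c'$ overlap in an interval of positive length.

A *lane* consists of all carriers and gaps in one residue class modulo $K$. Every range contains exactly one gap of each lane.

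**Example 1.** Let $K=N=S=2$ and $(\ell_1,\ell_2)=(1,2)$. Then $B=8$, $u=15$, and the demands are $(1,7,1,3,1,1,1,2,1,8,1)$. The first lane has carrier windows $[0,16]$ and $[17,33]$. The second has $[8,24]$ and $[26,42]$. Both supplier windows, $[12,28]$ and $[14,30]$, contain both gaps. □

### 3.2. Membership

For $(\xi,\eta)\in\mathbb R^{2S}$ define the point $\Psi(\xi,\eta)$ by

$$
(x_t,y_t)=\begin{cases}(1/K,\ B)&\text{if $t$ is a carrier},\\ (\xi_s/K,\ \eta_s/K)&\text{if $t$ is supplier $s$},\\ (0,0)&\text{if $t$ is idle}.\end{cases}
$$

Let $i_0=(K-1)B/2$, and determine the other inventories by flow balance.

**Proposition 2.** *Suppose $\sum_s\xi_s=N$. Then $\Psi(\xi,\eta)\in\mathcal P$ if and only if $(\xi,\eta)$ is the load of an assignment.*

*Proof.* (*Sufficiency*) Given an assignment $\lambda$ with this load, form a random solution as follows. Choose $c\in[1,K]$ uniformly and let $i_0=\theta_c$. Each carrier in the lane of $c$ orders its entire window. Each gap $g$ of this lane is the lot of one supplier $s$, chosen with probability $\lambda_{gs}$. No supplier is chosen twice.

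All these windows have the same length, so the supplier of gap $g$ starts strictly between carriers $g$ and $g+K$. Moreover $i_0\le u$, and the last lot ends at or beyond $(N+K)B\ge D_n$. The solution is feasible by Lemma 1, and its expectation is $\Psi(\xi,\eta)$.

(*Necessity*) Write $\Psi(\xi,\eta)$ as a convex combination of feasible solutions with positive weights. In each of them the idle periods are closed. For a carrier, the constraint $y_t\le KBx_t$ is tight on average, hence in each solution. Thus an open carrier orders its entire window.

By (W2), at most one of any $K$ consecutive carriers is open. On average exactly one is, so exactly one is open in each solution. The open carriers are therefore those of one lane, and each lane has total weight $1/K$.

Every gap of that lane must be covered by lots of suppliers. By (W1), a solution has at least as many open suppliers as its lane has gaps. Both numbers average $N/K$, so they are equal in each solution. Each gap of the lane is thus covered by a single supplier. That supplier's lot equals the gap, because it cannot overlap the adjacent carrier lots.

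For $g\in R_s$, let $\lambda_{gs}$ be $K$ times the weight of the solutions whose lane contains $g$ and in which $s$ is open. Then $\lambda$ is an assignment with load $(\xi,\eta)$. □

Membership in $\mathcal R$ requires much less.

**Proposition 3.** *Let $\lambda$ be an assignment with load $(\xi',\eta)$. If $\max_g\lambda_{gs}\le\xi_s\le K$ for all $s$, then $\Psi(\xi,\eta)\in\mathcal R$.*

*Proof.* Write $\Psi(\xi,\eta)=(y,x,i)$, and take the random solution constructed above from $\lambda$. Its orders and inventories have expectations $y$ and $i$. Since the gaps are disjoint, almost every real number lies in $J_t$ with probability at most $x_t$. Hence, for every interval $I$,

$$\mathbb E\,|J_t\cap I|\le|W_t\cap I|\,x_t.\tag{4}$$

Taking $I=\mathbb R$ gives $y_t\le(d_t+u)x_t$. The other constraints of the linear programming relaxation are immediate.

In any feasible solution, the lots of periods $t\ge j$ have total length at most $u-i_{j-1}$ below $U_{j-1}$. The lots of periods $t\le j'$ have total length at most $i_{j'}$ above $D_{j'}$. Take expectations, and apply (4) for $t\in V$ with $I=(-\infty,D_{j'}]$, $I=[U_{j-1},D_{j'}]$ and $I=[U_{j-1},\infty)$. This gives (1), (2) and (3), respectively. □

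## 4. ARBITRARY POLYTOPES AS SECTIONS

Any finite subset of $\mathbb Q^k$ can be moved into the cube $[1,2]^k$ by scaling and translation. The following theorem therefore covers all rational polytopes.

**Theorem 4.** *Let $a^1,\dots,a^m$ be rational points in the cube $[1,2]^k$. There are an instance with constant capacity and $n=O(km)$, and an injective affine map $\Phi:\mathbb R^k\to\mathbb R^{3n+1}$, such that*

1. *$\Phi(b)\in\mathcal P$ if and only if $b\in\operatorname{conv}\{a^1,\dots,a^m\}$;*
2. *$\Phi(b)\in\mathcal R$ for every $b$ in the cube.*

*The instance and a point $\Phi(b)$ can be computed with $O(km)$ arithmetic operations on numbers of polynomial size. If all $a^j\in\{1,2\}^k$, statements 1 and 2 also hold for an instance with unit demands, constant integer capacity, and $n=O(k^2m^2)$.*

Thus the section of $\mathcal P$ is any prescribed polytope in the cube, while the corresponding section of $\mathcal R$ contains the whole cube. We first develop the components of the construction.

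### 4.1. Wires, tests and exchanges

Arrange the gaps in *layers* $0,1,\dots,2H$, each consisting of $q$ consecutive gaps in *positions* $1,\dots,q$. Let $K=2q$. In every even layer, the gap in position $p$ has length $p$.

For $r\in[1,H]$, *step* $r$ partitions the positions into pieces of the three kinds below. Each piece determines lengths in layer $2r-1$ and consists of one or two *cells*. A test has parameters $0\le\mu\le1$ and $\tau\in\mathbb R$.

| Piece | Positions | Lengths in layer $2r-1$ | Cells |
|---|---|---|---|
| wire | $p$ | $p$ | $\{p\}$ |
| test | $p,\ p+1$ | $p+\mu,\ p+\mu$ | $\{p,p+1\}$ |
| exchange | $p,\dots,p+3$ | $p,\ p+\frac32,\ p+\frac32,\ p+3$ | $\{p,p+1\},\ \{p+2,p+3\}$ |

Each cell $C$ of step $r$ has two suppliers. The range of $C^-$ consists of layers $2r-2$ and $2r-1$. The range of $C^+$ consists of layers $2r-1$ and $2r$. For the cell of a test let $\tau_{C^-}=\tau$ and $\tau_{C^+}=-\tau$. For all other suppliers let $\tau_s=0$.

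A pair $(g,s)$ with $g\in R_s$ is *admissible* if the position of $g$ belongs to the cell of $s$. In addition, the two *central* gaps of an exchange, those of length $p+\frac32$, are admissible for all four of its suppliers.

Fix an assignment $\lambda^0$ supported on admissible pairs, with load $(\xi^0,\eta^0)$. Let $\varepsilon=1/60$, and define the *target* $(\xi^0,\eta)$ by $\eta_s=\eta^0_s+\varepsilon\tau_s$.

**Lemma 5.** *Every assignment whose load is the target is supported on admissible pairs.*

*Proof.* Let $p_s$ and $p'_s$ be the smallest and largest positions in the cell of $s$, and put $\varphi_s(\ell)=(\ell-p_s)(\ell-p_s')$. Among the suppliers whose range contains $g$, the admissible ones are exactly those minimizing $\varphi_s(\ell_g)$. There are three cases.

- If $\ell_g$ is an integer, then $\varphi_s(\ell_g)\ge0$, with equality exactly when $\ell_g$ belongs to the cell of $s$.
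- At a fractional length of a test, $\varphi_s$ is negative for the cell of the test and positive for the other cells of the step.
- At a central gap, $\varphi_s$ is $3/4$ for both cells of the exchange and at least $25/4$ for the other cells of the step.

For any assignment $\lambda$ with load $(\xi,\eta)$,

$$\sum_{g,s}\varphi_s(\ell_g)\lambda_{gs}=\sum_g\ell_g^2+\sum_s\big(p_sp'_s\xi_s-(p_s+p_s')\eta_s\big).$$

The right-hand side is the same for the target as for $(\xi^0,\eta^0)$, since $\tau_{C^-}+\tau_{C^+}=0$. As $\lambda^0$ uses only minimizers, so does every assignment with the target load. □

A *deviation* is a vector $\delta$ on the admissible pairs such that

$$\sum_s\delta_{gs}=0\ \text{ for all } g,\qquad \sum_g\delta_{gs}=0\ \text{ and }\ \sum_g\ell_g\delta_{gs}=\tau_s\ \text{ for all } s.$$

By Lemma 5, the target is a load if and only if $\lambda^0+\varepsilon\delta\ge0$ for some deviation $\delta$.

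For $0<r<H$, the gap in position $p$ of layer $2r$ has two admissible suppliers, one of step $r$ and one of step $r+1$. Let $F^r_p$ be the entry of $\delta$ for the latter. The entry for the former is then $-F^r_p$. Gaps in layers $0$ and $2H$ have one admissible supplier, so their entries vanish, and we put $F^0=F^H=0$.

**Lemma 6.** *Vectors $F^0=0,F^1,\dots,F^{H-1},F^H=0$ in $\mathbb R^q$ arise from a deviation if and only if, for each step $r$, the vectors $F=F^{r-1}$ and $F'=F^r$ satisfy the following:*

1. *on a wire, $F'=F$;*
2. *on a test, $F'=F$ and $(1-\mu)F_{p+1}-\mu F_p=\tau$;*
3. *on an exchange, $F'-F$ is a multiple of $(1,-3,3,-1)$.*

*In that case the deviation can be chosen with $\|\delta\|_\infty\le\frac43\max_r\|F^r\|_\infty$.*

*Proof.* Given the vectors $F^r$, only the entries in odd layers remain to be chosen, and their equations decompose by pieces.

For a wire, the supplier equations force the two entries at its gap to be $-F_p$ and $F'_p$. They sum to zero exactly when $F_p'=F_p$.

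For a test, the entries in the odd layer must total $-(F_p+F_{p+1})$ for $C^-$ and $F'_p+F'_{p+1}$ for $C^+$. The gap equations require $F_p+F_{p+1}=F'_p+F'_{p+1}$. The length equations become

$$(1-\mu)F_{p+1}-\mu F_p=\tau=(1-\mu)F'_{p+1}-\mu F'_p.$$

Together these are equivalent to condition 2. Conversely, if that condition holds, use the entries $-F_p,-F_{p+1}$ for $C^-$ and their negatives for $C^+$.

For an exchange, let $C=\{p,p+1\}$. The two equations of $C^-$ force the entry $-(F_p+\frac13F_{p+1})$ in position $p$ of the odd layer, and the total $-\frac23F_{p+1}$ on the central gaps. For $C^+$, replace $F$ by $-F'$. For the other cell, replace $p,p+1$ by $p+3,p+2$. With $\Delta=F'-F$, the gap equations require

$$\Delta_p+\tfrac13\Delta_{p+1}=0,\qquad \Delta_{p+1}+\Delta_{p+2}=0,\qquad \Delta_{p+3}+\tfrac13\Delta_{p+2}=0.$$

This is condition 3. Conversely, if it holds, place all four central totals on the same central gap. The norm bound follows from these formulas. □

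### 4.2. Encoding a linear system

*Proof of Theorem 4.* Put $a^j_0=1$ for all $j$, and $b_0=1$. We encode the system

$$\sum_{j=1}^m a^j_\rho\nu_j=b_\rho\quad(\rho\in[0,k]),\qquad \nu\ge0.\tag{5}$$

Let $q=4m+3$. We use three types of steps, with wires in all positions not mentioned.

- Step $\mathsf X$ has exchanges on $[4j,4j+3]$ for $j\in[1,m]$.
- Step $\mathsf Z$ has exchanges on $[4j-2,4j+1]$ for $j\in[1,m]$.
- Step $\mathsf T_\rho$ has tests on $\{4j+1,4j+2\}$ for $j\in[0,m]$. With $w_j=a^j_\rho$ and $w_0=w_{m+1}=0$, test $j$ has $\mu=w_j/(w_j+w_{j+1})$. Test $0$ has $\tau=b_\rho/w_1$, and the others have $\tau=0$.

Take the following $H=2k+6$ steps:

$$\mathsf X,\ \mathsf Z,\quad \mathsf Z,\mathsf T_0,\quad \mathsf Z,\mathsf T_1,\quad\dots,\quad\mathsf Z,\mathsf T_k,\quad \mathsf Z,\ \mathsf X.$$

Let $\lambda^0$ divide each gap equally among its admissible suppliers, of which there are at most four. We make one exception. In layer 4, the gaps in positions $4j-2$ and $4j+1$, $j\in[1,m]$, go entirely to their admissible supplier of step 2 if $j$ is odd, and of step 3 if $j$ is even.

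Let $\Phi(b)$ be the image of the target under $\Psi$. This map is affine and injective. Since $\sum_s\xi_s^0=N$, Proposition 2 shows that $\Phi(b)\in\mathcal P$ if and only if $\lambda^0+\varepsilon\delta\ge0$ for some deviation $\delta$.

For $F\in\mathbb R^q$ and $j\in[1,m]$ define

$$\alpha_j(F)=(-1)^{j-1}F_{4j-2},\qquad \beta_j(F)=(-1)^{j-1}F_{4j+1},\qquad \nu_j(F)=\alpha_j(F)+\beta_j(F).$$

By Lemma 6, a step $\mathsf Z$ preserves $\nu(F)$ and may change $\alpha(F)$ arbitrarily. A step $\mathsf T_\rho$ preserves $F$ and imposes

$$w_1\alpha_1=b_\rho,\qquad w_j\beta_j+w_{j+1}\alpha_{j+1}=0\quad(j\in[1,m-1]),\qquad w_m\beta_m=0.\tag{6}$$

(*Necessity*) Suppose $\lambda^0+\varepsilon\delta\ge0$. The vector $\nu=\nu(F^r)$ is the same for all $r\in[1,H-1]$. Nonnegativity at the exceptional gaps gives $\alpha(F^2)\ge0$ and $\beta(F^2)\ge0$, so $\nu\ge0$. Summing equations (6) gives $\sum_ja^j_\rho\nu_j=b_\rho$. Hence $\nu$ solves (5).

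(*Sufficiency*) Let $\nu$ solve (5). Let $F^1$ equal $\kappa_j(1,-3,3,-1)$ on $[4j,4j+3]$ and zero elsewhere, where

$$\kappa_j=\tfrac13\sum_{j'\le j}(-1)^{j'}\nu_{j'}.$$

Then $\nu(F^1)=\nu$ and $\|F^1\|_\infty\le1$.

For $\alpha\in\mathbb R^m$, let $F[\alpha]$ be the vector obtained from $F^1$ by a step $\mathsf Z$ so that $\alpha(F[\alpha])=\alpha$. Any two such vectors are related by a step $\mathsf Z$. If $0\le\alpha_j\le2$ for all $j$, the multipliers of the exchanges leading from $F^1$ to $F[\alpha]$ have absolute value at most 3. Hence $\|F[\alpha]\|_\infty\le10$.

Take $F^2=F[0]$. Immediately before and after $\mathsf T_\rho$, take $F[\alpha]$ with

$$\alpha_j=\frac1{w_j}\sum_{j'\ge j}w_{j'}\nu_{j'}.$$

These values lie between 0 and 2, and with $\beta=\nu-\alpha$ they satisfy (6). Finally take $F^{H-1}=F^1$ and $F^H=0$.

Lemma 6 gives a deviation with $\varepsilon\|\delta\|_\infty\le2/9$, whereas every positive entry of $\lambda^0$ is at least $1/4$. At the admissible pairs where $\lambda^0$ vanishes, the entries of $\delta$ are $\alpha_j(F^2)=0$ and $\beta_j(F^2)=\nu_j\ge0$. Thus $\lambda^0+\varepsilon\delta\ge0$, which proves statement 1.

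For statement 2, let $C_\rho$ be the cell of test $0$ in $\mathsf T_\rho$. Its two gaps in the odd layer have length 1, and $\lambda^0$ divides them equally between $C_\rho^-$ and $C_\rho^+$. In particular, both suppliers have $\xi^0_s\ge1$. For each $\rho$, move the amount $\varepsilon b_\rho/a^1_\rho\le1/30$ of one of these gaps from $C^+_\rho$ to $C^-_\rho$. The resulting assignment $\lambda$ has the target values $\eta$ and satisfies $\max_g\lambda_{gs}\le\xi^0_s\le K$. Proposition 3 gives $\Phi(b)\in\mathcal R$.

We have $N=(2H+1)q$ and $S\le2Hq$, so $n=O(km)$. There are $O(km)$ admissible pairs, and the order of the starts is determined by the indices alone. The construction therefore takes $O(km)$ operations, on numbers of polynomial size.

If all $a^j\in\{1,2\}^k$, all lengths are multiples of $1/6$. Multiply the lengths and $\eta$ by 6, which changes neither argument, and use unit demands. A lane has at most $H+1$ gaps, so $\Lambda\le6q(H+1)$. Thus $B=O(km)$ and $n=O(k^2m^2)$. □

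*Remark 2.* The coordinate $b_\rho$ affects only the order quantities of $C_\rho^-$ and $C^+_\rho$. In the variables $(i,x)$, it therefore affects only the inventories $i_t$ in an interval $I_\rho$ of periods between these two suppliers. The intervals $I_1,\dots,I_k$ are disjoint. If $a^1=\mathbf 1$, each $i_t$ with $t\in I_\rho$ increases with $b_\rho$ at a positive rate that is the same for all $\rho$ and $t$.

## 5. SEPARATION

An exact separation algorithm for $\mathcal P$ decides membership in $\mathcal P$. It is therefore enough to prove that membership is hard.

**Theorem 7.** *Let $A\in\mathbb Z^{k\times m}$ and $b\in\mathbb Z^k$. Feasibility of $A\nu=b$, $\nu\ge0$ reduces to one membership test for $\mathcal P$, with constant capacity, $n=O(km)$, and a point of $\mathcal R$. The reduction uses $O(km)$ arithmetic operations on numbers of polynomial size.*

*Proof.* By Cramer's rule, every basic feasible solution satisfies

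$$\sum_j\nu_j\le M:=m\prod_{\rho=1}^k\Big(1+|b_\rho|+\sum_j|A_{\rho j}|\Big).$$

So the system is feasible if and only if $b/M$ lies in the convex hull of $0$ and the columns of $A$. Move all these points, including $b/M$, into $[1,2]^k$ and apply Theorem 4. □

Suppose a complete description could be separated in $O(n^2\log n)$ operations, as (1)–(3) can. Then every such system with $m=O(k)$ could be decided in $O(k^4\log k)$ operations, whatever the size of its entries. For comparison, strongly polynomial algorithms for linear programming have been announced only recently. The bound in the preprint arXiv:2612.15390 (2026), which credits the first such algorithm to OpenAI, is $O(k^{50})$ for these systems.

The difficulty remains when all numbers are small.

**Theorem 8.** *Membership in $\mathcal P$ is P-complete under logarithmic-space reductions, even for unit demands, constant integer capacity, and points of $\mathcal R$.*

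*Proof.* Optimization over $\mathcal P$ is polynomial, and hence so is membership (Grötschel et al., 1981).

For hardness we use the standard linear encoding of the NAND circuit value problem, which is P-complete (see Greenlaw et al., 1995). We may assume that the two inputs of each gate are distinct nodes. For each node introduce variables $v,\bar v\ge0$ with $v+\bar v=1$. For a gate $v$ with inputs $v',v''$, introduce slacks $\sigma_1,\sigma_2,\sigma_3\ge0$ and require

$$\bar v+\bar v'+\sigma_1=1,\qquad \bar v+\bar v''+\sigma_2=1,\qquad v+v'+v''+\sigma_3=2.$$

Fix the inputs of the circuit by further equations. By induction over the gates, the only solution is the evaluation of the circuit, and it is binary. Finally require the output to equal 1.

The resulting system $A\nu=b$, $\nu\ge0$ has a 0–1 matrix with, say, $m$ columns. It is feasible if and only if $b/m$ lies in the convex hull of $0$ and these columns. Add $\mathbf 1$ to all these points and apply the unit-demand case of Theorem 4. All numbers in the construction are explicit sums with polynomially bounded numerators and a polynomially bounded common denominator. They can therefore be computed in logarithmic space. □

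Inequalities (1)–(3) can be separated in NC, that is, in polylogarithmic time on polynomially many processors. Indeed, for fixed $j$ and $j'$, each period enters $V$ according to the sign of its own term. Unless $\mathrm{NC}=\mathrm P$, no class of inequalities separable in NC describes $\mathcal P$.

## 6. COEFFICIENTS OF THE FACETS

In this section demands are one and $u$ is an integer. Each facet has a unique representation

$$\sum_{t=0}^nh_ti_t+\sum_{t=1}^nf_tx_t\ge\gamma$$

in which $(h,f)$ is an integer vector with greatest common divisor one. Inequalities (1)–(3) have $h_t\in\{0,\pm1\}$.

### 6.1. Prescribed coefficients

**Proposition 9.** *Let $\pi\in\mathbb Z^r$ be nonzero, with $|\pi_j|<2^{L+1}$ for all $j$. There are an instance with unit demands, constant capacity and $n=O((r+L)^4)$, disjoint intervals of periods $I_1,\dots,I_r$, and a facet of $\mathcal P$ such that $\big(\sum_{t\in I_j}h_t\big)_{j\in[1,r]}$ is a positive multiple of $\pi$.*

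*Proof.* Let $k=r+3(L+1)$. Denote the unit vectors of $\mathbb R^k$ by $\mathbf e_j$ for $j\in[1,r]$ and $\mathbf p_l,\mathbf p'_l,\mathbf n_l$ for $l\in[0,L]$. Consider the following $k-1$ binary vectors:

- $\mathbf p_l+\mathbf n_l$ and $\mathbf p'_l+\mathbf n_l$ for $l\in[0,L]$;
- $\mathbf p_l+\mathbf p_l'+\mathbf n_{l+1}$ for $l\in[0,L-1]$;
- for each $j$, the vector $\mathbf e_j+\sum_l\mathbf n_l$ if $\pi_j\ge0$, and $\mathbf e_j+\sum_l\mathbf p_l$ otherwise, where $l$ runs over the positions of the ones in the binary expansion of $|\pi_j|$.

There is exactly one linear function that vanishes on these vectors and equals 1 at $\mathbf p_0$. Its values at $\mathbf p_l,\mathbf p_l',\mathbf n_l,\mathbf e_j$ are $2^l,2^l,-2^l,\pi_j$. Together with $0$ and $\mathbf p_0$, the vectors thus form a $k$-dimensional simplex with an inner facet normal that begins with $\pi$.

Translate the simplex by $\mathbf 1$ and apply Theorem 4 with $a^1=\mathbf 1$. Substituting $\Phi(b)$ into the facet inequalities of $\mathcal P$ gives a linear description of the simplex. One of them must therefore yield a positive multiple of this normal. Remark 2 completes the proof. □

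### 6.2. Small capacities

The capacity in Proposition 9 grows with the instance. A separate construction identifies the smallest capacity at which large coefficients occur.

**Theorem 10.** *Consider unit demands and a constant integer capacity $u\ge1$.*

1. *If $u\le2$, every facet of $\mathcal P$ has $|h_t|\le4$ for all $t$.*
2. *If $u\ge3$, $M\ge4$ and $n=(M+1)u-2$, some facet of $\mathcal P$ has $|h_{u-1}|\ge2^{M-3}$.*

*Proof.* 1. Let $u=2$. For fixed $x$ the constraints form a network flow system, so extreme points have integer inventories. The integer solutions are the sequences $i_t\in\{0,1,2\}$ with $(i_{t-1},i_t)\ne(2,0)$, where $x_t=0$ is allowed only for the pairs $(2,1)$ and $(1,0)$.

A distribution on $\{0,1,2\}$ with mean $i_t$ has the form

$$(\pi^0_t,\pi^1_t,\pi^2_t)=(1-i_t+c_t,\ i_t-2c_t,\ c_t).$$

We claim that $(i,x)\in\mathcal P$ if and only if $0\le x\le1$ and, for some $c$, we have $\pi\ge0$ and

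$$\pi^2_{t-1}+\pi^0_t\le1,\qquad 1-x_t\le\min\{\pi^2_{t-1},\pi^1_t\}+\min\{\pi^1_{t-1},\pi^0_t\},\qquad t\in[1,n].\tag{7}$$

Necessity is immediate. For sufficiency, couple $\pi_{t-1}$ and $\pi_t$ by first placing the two minima on $(2,1)$ and $(1,0)$. By the first inequality, the remaining masses of $\pi^2_{t-1}$ and $\pi^0_t$ sum to at most the total remaining mass. The coupling can therefore be completed without using $(2,0)$. Close period $t$ on a part of $(2,1)$ and $(1,0)$ of mass $1-x_t$. Joining these couplings into a Markov chain proves the claim.

Expand the minima in (7). Scale the resulting inequalities and $\pi\ge0$ so that their terms in $c$ are $\pm2c_t$ or $\pm2(c_{t-1}+c_t)$. All coefficients are then integers. The variable $i_t$ occurs only together with $c_t$, and with coefficient at most 2 in absolute value.

After replacing $c_t$ by $(-1)^tc_t$, these are difference constraints on a directed graph with one node for each $c_t$ and a root. Eliminating $c$ gives one inequality for each directed cycle, namely the sum of its constraints. A cycle has at most two arcs at each node, so $|h_t|\le4$. For $u=1$, the same system with $c=0$ describes $\mathcal P$.

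2. For $r\in[1,M]$, call $ru-1$ the *early* period and $ru$ the *late* period of stage $r$. Consider the face on which all other periods are closed. On this face, $v_r:=i_{ru-2}$ satisfies $0\le v_r\le2$ for $r\in[1,M+1]$. As $u\ge3$, each stage needs an order. Pass to the subface on which each stage has exactly one open period.

A solution on this subface is given by $v$ and a choice in each stage:

- an early order (E) requires $v_{r+1}\le1$ and gives $i_{ru-1}=v_{r+1}+u-1$;
- a late order (L) requires $v_r\ge1$ and gives $i_{ru-1}=v_r-1$.

These requirements are also sufficient for feasibility. Every other inventory equals some $v_r$ plus a constant.

Put $\omega_r=\max\{0,1-v_r\}$ and $G_r=y_{ru-1}-(u-1)x_{ru-1}$. For an early order, $G_r=2-v_r-\omega_{r+1}$. For a late order, $G_r=\omega_r=0$. In both cases

$$G_r\ge2\omega_r-\omega_{r+1}.$$

Equality holds for an early order if $v_r\in\{0,2\}$, and for a late order if $v_{r+1}\ge1$. Hence, on the subface,

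$$\sum_{r=1}^M2^{-r}G_r\ \ge\ \omega_1-2^{-M}\omega_{M+1}\ \ge\ -2^{-M}.\tag{8}$$

Let $\mathcal F$ be the set of points of the subface at which the left-hand side equals $-2^{-M}$. It is a face of $\mathcal P$.

Fix $r\in[1,M-3]$. Take $v_1=\dots=v_r=2$, with late orders before stage $r$. Take $v_{r+2}=1$ and $v_{r+3}=2$, with a late order in stage $r+2$. Use early orders afterwards, with $v_{r+4}=\dots=v_{M+1}=0$. Complete these data in five ways:

| Stage $r$ | $v_{r+1}$ | Stage $r+1$ | $i_{ru-1}$ | $i_{(r+1)u-1}$ | Weight |
|---|---|---|---|---|---|
| E | 0 | E | $u-1$ | $u$ | $1$ |
| L | 2 | L | $1$ | $1$ | $2$ |
| L | 2 | E | $1$ | $u$ | $-1$ |
| E | 1 | L | $u$ | $0$ | $-1$ |
| L | 1 | L | $1$ | $0$ | $-1$ |

All five solutions lie in $\mathcal F$, and the weights sum to zero. In the variables $(i,x)$, their weighted sum is $-1$ at $i_{ru-1}$, is $2$ at $i_{(r+1)u-1}$, and is zero elsewhere. Every facet containing $\mathcal F$ therefore satisfies $h_{ru-1}=2h_{(r+1)u-1}$. Applying this for all $r\in[1,M-3]$ gives

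$$h_{u-1}=2^{M-3}h_{(M-2)u-1}.$$

The equation obtained from (8) holds on $\mathcal F$, so it is a linear combination of the equations of these facets. Its coefficient at $i_{u-1}$ is $1/2$. One of the facets thus has $h_{u-1}\ne0$, and integrality gives $|h_{u-1}|\ge2^{M-3}$. □

## 7. CONCLUDING REMARKS

Without inventory bounds, the lot-sizing polyhedron has a simple description that is easy to separate. We have shown that one constant inventory bound suffices for its sections to include every rational polytope. Any completion of the inequalities of Atamtürk and Küçükyavuz must contain exponentially large inventory coefficients, and its separation problem is at least as hard as linear feasibility.

These results concern exact descriptions. They do not imply a large integrality gap, and they are consistent with the computational strength of the known inequalities. In Theorem 4 the capacity covers the demand of a growing number of periods. It remains open whether membership is P-complete when that number is bounded.
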